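# The Minimal Number of Unknown Variables in Linear Parametrizations of the Output-Based LQR Problem of Generic Continuous-Time Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Output-based policy-iteration (PI) and value-iteration (VI) algorithms for the linear quadratic regulator (LQR) write the value function and the control as known functions of the input-output record, linear in a vector of unknown variables. For a plant with $n$ states, $m$ inputs and $p$ outputs, Lin, Lin and Huang shortened this vector by $mn_\zeta$, to $n_\zeta(n_\zeta+1)/2$, where $n_\zeta=n(m+p)$. We determine how far it can be shortened when the weights are positive definite. Let $\ell=\lceil n/p\rceil$, $N=n+m\ell$ and
$$q^*=\frac{N(N+1)}2-\kappa\,\frac{m(m+1)}2,$$
where $\kappa=\ell$ if $p$ divides $n-1$ and $\kappa=1$ otherwise. We first construct a parametrization with $q^*$ unknown variables that is asymptotically exact for every stabilizable and observable single-output plant, and for generic multi-output plants. We then prove that no plant-independent linear parametrization with fewer is asymptotically exact on a nonempty open set of plants, even if its dependence on the record is nonlinear and time-varying. For $p=1$, exactly $mn_\zeta/2$ further unknown variables can therefore be removed. Finally, we give a PI algorithm with $q^*$ unknown variables. It converges for generic plants, given a stabilizing initial policy and sufficiently rich noise-free data collected from rest.

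## I. Introduction

Adaptive dynamic programming solves the LQR problem of an unknown plant through a sequence of linear equations formed from data. With $n$ measured states and $m$ inputs, the PI algorithm of [1] and the VI algorithm of [2] have $n(n+1)/2+mn$ unknown variables per step. For plants with $p$ measured outputs, [3] replaced the state by that of a model-free observer of dimension $n_\zeta=n(m+p)$, which gives $n_\zeta(n_\zeta+1)/2+mn_\zeta$ unknown variables. Then [4] used the known input matrix of this observer to remove $mn_\zeta$ of them.

Later work has shortened the observer for multi-output plants. In [5] and [6], redundant components are discarded by a QR decomposition of the data, and [7] builds an observer of dimension $n(m+1)$ directly. None of these lowers the count of [4] when $p=1$. In data-driven stabilization, filters and substitute states adapted to the observability index appear in [8] and [9]. A lower bound on the number of fixed linear filters needed for output prediction with bounded coefficients is given in [10].

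We know of no earlier lower bound on the number of unknown variables. Such a bound cannot be read off from the dimension of the observer, because the value function need not be a full quadratic form in the observer state. Indeed, for $p=1$ and $n\ge3$, our optimal construction uses a *larger* observer than [4].

In this paper, we find the minimum for positive definite weights. Theorem 1 attains the number $q^*$ for all stabilizable and observable single-output plants and for generic multi-output plants. For every $(n,m,p)$, this is strictly below the counts of [3], [4] and [7]. Theorem 2 shows that $q^*$ is optimal among all linear parametrizations of the value function and the control, even if the plant is known to lie in an arbitrarily small open set. Its proof rests on a linear independence property of the entries of the Riccati solution along a line of plants. Theorem 3 turns the construction into a PI algorithm for generic plants and exact data.

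Several tools are classical. We use the reduced-order observer idea of [11], polynomial state coordinates [12], the compensator of [13], and the description of Riccati solutions by reflected closed-loop eigenvalues [14]. Our last counting step is the argument used for triangular minimal rank completions [15].

Section II fixes the setting, Section III contains the three theorems, Section IV gives examples, and Section V concludes. Two lemmas are proved in Appendices A and B.

**Notation.** $\mathcal S^n$ is the space of real symmetric $n\times n$ matrices, $e_j$ is the $j$th unit vector, and $\mathrm{col}$ stacks its arguments. Transposes involve no complex conjugation. The zero polynomial has degree $-\infty$. A property is *generic* if it holds outside a proper algebraic subset.

## II. Preliminaries

Consider
$$\dot x=Ax+Bu,\qquad y=Cx, \tag{1}$$
with $x\in\mathbb R^n$, $u\in\mathbb R^m$ and $y\in\mathbb R^p$. Put $w=\mathrm{col}(u,y)$ and $J=\mathrm{col}(I_m,0)\in\mathbb R^{(m+p)\times m}$. A *plant* is a triple $(A,B,C)$ satisfying the following assumption.

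**Assumption 1.** $(A,B)$ is stabilizable and $(A,C)$ is observable.

The weights $Q_y>0$ and $R>0$ are fixed throughout. The cost $\int_0^\infty(y^TQ_yy+u^TRu)\,dt$ has value function $x^TP^*x$ and optimal gain $K^*=-R^{-1}B^TP^*$, where $P^*>0$ solves
$$A^TP+PA+C^TQ_yC-PBR^{-1}B^TP=0. \tag{2}$$

Kleinman's iteration is
$$(A+BK_k)^TP_k+P_k(A+BK_k)+C^TQ_yC+K_k^TRK_k=0,\qquad K_{k+1}=-R^{-1}B^TP_k. \tag{3}$$
If $A+BK_0$ is Hurwitz, then every $A+BK_k$ is Hurwitz and $P_k\to P^*$ [16], [4].

### A. Linear Parametrizations

**Definition 1.** A *linear parametrization with $q$ unknown variables* assigns to each $t\ge0$ and each continuous $w:[0,t]\to\mathbb R^{m+p}$ an affine map
$$\theta\in\mathbb R^q\ \mapsto\ \big(\hat V_t(w,\theta),\ \hat u_t(w,\theta)\big)\in\mathbb R\times\mathbb R^m .$$
It is *exact* for a plant if, for some $\theta$ depending on the plant,
$$\hat V_t(w,\theta)-x(t)^TP^*x(t)\to0,\qquad \hat u_t(w,\theta)-K^*x(t)\to0\qquad(t\to\infty),$$
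uniformly over the solutions of (1) on $[0,t]$ whose state and input obey any fixed bound.

No regularity in $w$ or $t$ is required. The algorithms of [3] use $\hat V=\zeta^T\bar P\zeta$ and $\hat u=\bar K\zeta$, where $\zeta$ is the observer state and $\theta=(\bar P,\bar K)$. Those of [4] use $\hat u=-R^{-1}B_\zeta^T\bar P\zeta$ with $B_\zeta$ known, so that $\theta=\bar P$. Both parametrizations are exact for every plant.

**Remark 1.** Definition 1 does not cover methods that identify a model and then solve (2), where the parameters enter nonlinearly. It also does not cover a choice or elimination of variables based on a previous experiment on the plant, as in [5], [6], [17]. Our lower bound is not a bound on the amount of data.

Set
$$\ell=\lceil n/p\rceil,\qquad r=n-p(\ell-1)\in\{1,\dots,p\},\qquad N=n+m\ell,$$
$$q^*=\frac{N(N+1)}2-\kappa\frac{m(m+1)}2,\qquad \kappa=\begin{cases}\ell,&r=1,\\1,&r\ge2.\end{cases} \tag{4}$$

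### B. Polynomial Coordinates

Let $\nu_j=\ell$ for $j\le r$ and $\nu_j=\ell-1$ for $r<j\le p$, so that $\sum_j\nu_j=n$. Let $\Psi(s)$ be the $p\times n$ block diagonal matrix with blocks $[1,s,\dots,s^{\nu_j-1}]$. Its $j$th row is zero if $\nu_j=0$. The map $x\mapsto\Psi(s)x$ identifies $\mathbb R^n$ with the polynomial columns whose $j$th entry has degree less than $\nu_j$.

A real polynomial row $[\gamma_u,\gamma_y]$, partitioned like $w$, has *order at most $k$* if $\deg\gamma_u<k$ and $\deg\gamma_y\le k$. Let $\mathcal E$ be the vector space of $p\times(m+p)$ matrices $E=[E_u,E_y]$ whose $j$th row has order at most $\nu_j$. Write
$$E_y(s)=\mathrm{diag}(s^{\nu_j})L+\Psi(s)L_0,\qquad s\Psi(s)=\mathrm{diag}(s^{\nu_j})C_0+\Psi(s)A_0 .$$
If $L$ is nonsingular, the equations
$$\Psi(s)(sI-A)=E_y(s)C,\qquad \Psi(s)B=-E_u(s) \tag{5}$$
have a unique solution, with $C=L^{-1}C_0$ and $A=A_0-L_0C$. This is the observer-form *realization* of $E$. It is observable, and $\det E_y(s)=\det L\cdot\det(sI-A)$ [18, Sec. 6.4]. Its solutions satisfy
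$$\tfrac{d}{dt}\Psi(s)x=s\Psi(s)x-E(s)w. \tag{6}$$

**Assumption 2.** The $n$ rows $C_jA^k$, $0\le k<\nu_j$, are linearly independent, where $C_j$ is the $j$th row of $C$.

This assumption is generic. For $p=1$ it is just observability.

**Lemma 1.** *Under Assumption 2, (1) is similar to the realization of some $E\in\mathcal E$. In this realization, for $j\le r$, $y_j$ is the coefficient of $s^{\ell-1}$ in the $j$th entry of $\Psi(s)x$.*

*Proof.* Expand each $C_jA^{\nu_j}$ in the basis of Assumption 2. This gives $E_y=\sum_kE_{y,k}s^k$ with row degrees $\nu_j$, with $\sum_kE_{y,k}CA^k=0$, and with $L=\begin{bmatrix}I_r&0\\ *&I_{p-r}\end{bmatrix}$. Hence
$$E_y(s)C(sI-A)^{-1}=\sum_kE_{y,k}C(s^kI-A^k)(sI-A)^{-1}=\Psi(s)T$$
for a constant matrix $T$. Observability and $\det E_y\not\equiv0$ make $T$ nonsingular. With $E_u=-\Psi TB$, (5) holds in the coordinates $Tx$. The last claim follows from $LC=C_0$. ∎

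## III. The Minimal Number of Unknown Variables

### A. A Parametrization with $q^*$ Unknown Variables

Choose distinct negative numbers $\alpha_i,\beta_i$, $i=1,\dots,\ell-1$. For each of these $2(\ell-1)$ numbers $\lambda$, define the filter
$$\dot\eta_\lambda=\lambda\eta_\lambda+w,\qquad\eta_\lambda(0)=0 .$$
Let $\eta=\mathrm{col}(\eta_{\alpha_1},\dots,\eta_{\alpha_{\ell-1}})$ and $B_\eta=\mathrm{col}(J,\dots,J)$.

If $r\ge2$, only $\eta$ is needed. Put $\xi=\mathrm{col}(\eta,y_1,\dots,y_r)\in\mathbb R^{N-m}$ and
$$\hat V=\xi^T\Pi\xi,\qquad\hat u=F\xi. \tag{7}$$
The unknown variables are $\Pi\in\mathcal S^{N-m}$ and $F$. Their number is $\binom{N-m+1}2+m(N-m)=q^*$.

If $r=1$, put
$$\begin{aligned}\hat V&=\eta^T\Pi\eta+\sum_{i=1}^{\ell-1}\eta_{\beta_i}^T\Pi_i\eta_{\beta_i}+\pi_0y_1^2,\\ \hat u&=-R^{-1}\Big(B_\eta^T\Pi\eta+\sum_{i=1}^{\ell-1}J^T\Pi_i\eta_{\beta_i}\Big)+Fy_1 .\end{aligned} \tag{8}$$
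Here $\Pi\in\mathcal S^{N-m-1}$, $\pi_0\in\mathbb R$ and $F\in\mathbb R^m$, and each $\Pi_i\in\mathcal S^{m+p}$ has a zero lower right $(p-1)\times(p-1)$ block. Since $N-m-1=(\ell-1)(m+p)$, the number of unknown variables is
$$\binom{N-m}2+(\ell-1)\Big[(m+1)(m+p)-\binom{m+1}2\Big]+m+1=q^*.$$
The saving in (8) arises because each $\eta_{\beta_i}$ is multiplied only by itself.

**Assumption 3.** If $r=1$ and $p\ge2$, the lower right $(p-1)\times(p-1)$ block of $E_y(\beta_i)$ is nonsingular for each $i$, with $E_y$ as in the proof of Lemma 1.

This assumption is also generic, since $E_y$ is rational in $(A,C)$ and the assumption holds for $E_y=\mathrm{diag}(s^{\nu_j})$.

Use the coordinates of Lemma 1. Let $z$ stack $x$ and the filter states, and let $\epsilon$ stack the errors $\epsilon_\lambda=\Psi(\lambda)x+E(\lambda)\eta_\lambda$. By (6),
$$\dot\epsilon_\lambda=\lambda\epsilon_\lambda. \tag{9}$$

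**Lemma 2.** *Under Assumptions 2 and 3, for every $P\in\mathcal S^n$ there is a $\theta$ such that $\hat V=x^TPx$ and $\hat u=-R^{-1}B^TPx$ at every $z$ with $\epsilon=0$.*

*Proof.* By Lemma 1 and polynomial interpolation, $y_1,\dots,y_r$ and the values of $\Psi(s)x$ at any $\ell-1$ distinct points form a system of linear coordinates on $\mathbb R^n$. If $r\ge2$, then $x$ is a linear function of $\xi$ on $\{\epsilon=0\}$, and the claim follows.

Let $r=1$. By Assumption 3, there is $b_i\in\mathbb R^p$ with first entry $1$ such that the last $p-1$ entries of $b_i^TE(\beta_i)$ vanish. Put
$$\bar x=\mathrm{col}(\Psi(\alpha_1)x,\dots,\Psi(\alpha_{\ell-1})x),\qquad\tilde x_i=\Psi(\beta_i)x .$$
The kernel of $x\mapsto\bar x$ is spanned by the vector $x^0$ with $\Psi(s)x^0=\omega(s)e_1$, where $\omega(s)=\prod_i(s-\alpha_i)$. For $h_i\in\mathbb R^p$, consider
$$\Omega(x)=\sum_i(b_i^T\tilde x_i)(h_i^T\tilde x_i)+\pi_0y_1^2 .$$
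Its derivative in the direction $x^0$ is
$$\sum_i\omega(\beta_i)\big[(I_p+b_ie_1^T)h_i\big]^T\tilde x_i+2\pi_0y_1 .$$
We have $\omega(\beta_i)\ne0$ and $\det(I_p+b_ie_1^T)=2$. So $h_i$ and $\pi_0$ can be chosen to make this derivative equal to $2(x^0)^TPx$. Then $x^TPx-\Omega(x)$ is constant along $x^0$, and
$$x^TPx=\bar x^TS\bar x+\Omega(x) \tag{10}$$
for some symmetric $S$.

Replacing each $\Psi(\lambda)x$ in (10) by $-E(\lambda)\eta_\lambda$ gives $\hat V$ in (8). The matrix $\Pi_i$ is the symmetric part of $E(\beta_i)^Tb_ih_i^TE(\beta_i)$, so it has the required zero block. Finally, differentiate (10) along the columns of $B$ and use $\Psi(\lambda)B=-E(\lambda)J$. This gives $\hat u$ in (8), with $F=-\pi_0R^{-1}B^TC_1^T$. ∎

**Theorem 1.** *Under Assumptions 1–3, the parametrization (7) or (8), which has $q^*$ unknown variables, is exact. In particular, it is exact for every plant if $p=1$, and for generic plants if $p\ge2$. With $\theta$ given by Lemma 2 for $P=P^*$, the controller $u=\hat u$ is exponentially stabilizing.*

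*Proof.* By Lemma 2, $\hat V-x^TP^*x=O(\|\epsilon\|\|z\|)$, and $\hat u-K^*x$ is a linear function of $\epsilon$. Exactness follows from (9) and the stability of the filters. In closed loop, $\epsilon$ decays by (9), then $x$ decays because $A+BK^*$ is Hurwitz, and then the filter states decay. ∎

### B. A Matching Lower Bound

**Theorem 2.** *If a linear parametrization with $q$ unknown variables is exact for every plant in a nonempty open set $\mathcal O$, then $q\ge q^*$.*

The proof uses input-output records shared by many plants. On a shared record the parametrization is the same affine function of $\theta$ for all these plants, while their values and optimal controls differ. After linear changes of $u$ and $y$, we may assume $Q_y=I_p$ and $R=I_m$ in this subsection and in the appendices.

Let $E\in\mathcal E$ have nonsingular $L$, and let $\rho$ be a real polynomial row of degree at most $\ell-1$. The matrices $E_\tau=E+\tau e_1\rho$ all have the same $L$, so their realizations $(A_\tau,B_\tau,C)$ are affine in $\tau$. Define the polynomial $\chi(\sigma,\tau)$ by
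$$\chi(s^2,\tau)=\det\big(E_\tau(s)E_\tau(-s)^T\big).$$
It has degree $n$ in $\sigma$ and degree at most $2$ in $\tau$. We call $(E,\rho)$ *regular* if:

- **(R1)** $\chi$ is irreducible in $\mathbb C[\sigma,\tau]$.
- **(R2)** $\chi(0,\cdot)$ has two distinct roots, and at each of them $\chi(\cdot,\tau)$ has $n$ distinct roots.
- **(R3)** The realization of $E$ is controllable, $A_c=A-BB^TP^*$ has distinct eigenvalues, and its left eigenvectors satisfy $l_i^TBB^Tl_j\ne0$ for all $i,j$.

**Lemma 3.** *Let $(E,\rho)$ be regular, and let $P(\tau)$ be the stabilizing solution of (2) for $E_\tau$. If $Z(\tau)$ is a symmetric polynomial matrix and $\mathrm{tr}(Z(\tau)P(\tau))$ is constant for small real $\tau$, then $Z\equiv0$.*

**Lemma 4.** *Regularity is an open condition. Moreover, there is a real square polynomial matrix $\Delta^0=\mathrm{col}(E^0,E^c)$ such that:*

1. *$E^0\in\mathcal E$ has a realization similar to a plant in $\mathcal O$;*
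2. *$E^c$ has $m$ rows of degree at most $\ell-1$, and $(E^0,\rho)$ is regular, where $\rho$ is the first row of $E^c$;*
3. *$\det\Delta^0$ has degree $D=N-m$ and has distinct positive roots $\mu_1,\dots,\mu_D$.*

These lemmas are proved in Appendices A and B.

**Shared records.** Choose real vectors $w^i=\mathrm{col}(u^i,y^i)\ne0$ with $\Delta^0(\mu_i)w^i=0$. Exactness is invariant under similarity. Hence $E^0$ has an open neighborhood $\mathcal U\subset\mathcal E$ on which $(E,\rho)$ is regular and the parametrization is exact. Fix an exact parameter $\theta_E$ for each $E\in\mathcal U$.

For $\mathcal I\subset\{1,\dots,D\}$, define
$$\mathcal E_{\mathcal I}=\{E\in\mathcal E:E(\mu_i)w^i=0\text{ for }i\in\mathcal I\},\qquad\mathcal U_{\mathcal I}=\mathcal U\cap\mathcal E_{\mathcal I},$$
$$\mathcal V_{\mathcal I}=\{c=(a,v)\in\mathbb R^D\times\mathbb R^m:a_i=0\text{ for }i\notin\mathcal I\},\qquad H(s)c=\sum_i\frac{a_iw^i}{s-\mu_i}-Jv .$$
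For $E\in\mathcal E_{\mathcal I}$ and $c\in\mathcal V_{\mathcal I}$, the $j$th entry of $E(s)H(s)c$ is a polynomial of degree less than $\nu_j$. Thus
$$E(s)H(s)c=\Psi(s)X_Ec$$
defines a linear map $X_E:\mathcal V_{\mathcal I}\to\mathbb R^n$, which depends linearly on $E$.

Let $E\in\mathcal U_{\mathcal I}$ have realization $(A,B,C)$. Then $X_E(0,v)=Bv$. For $i\in\mathcal I$, the vector $x^i=X_E(e_i,0)$ satisfies $(s-\mu_i)\Psi(s)x^i=E(s)w^i$. Combining this with (5) gives
$$\Psi(s)(Ax^i+Bu^i-\mu_ix^i)=E_y(s)(y^i-Cx^i).$$
The coefficients of $s^{\nu_j}$ give $L(y^i-Cx^i)=0$, so both sides vanish. Therefore
$$w_{a,t}(t')=\sum_{i\in\mathcal I}a_iw^ie^{\mu_i(t'-t)},\qquad0\le t'\le t,$$
is a record of *every* plant in $\mathcal U_{\mathcal I}$, with final state $X_E(a,0)$. Since $\mu_i>0$, the state and the input are bounded independently of $t$.

Define the quadratic form $Z_E(c)=(X_Ec)^TP_E^*X_Ec$ on $\mathcal V_{\mathcal I}$, where $P_E^*$ is the matrix $P^*$ of the realization of $E$. For any form $Z$, put $Z^\circ(a,v)=Z(a,v)-Z(0,v)$. With $x=X_E(a,0)$, we have $Z_E^\circ(a,v)=x^TP_E^*x+2v^TB^TP_E^*x$. Exactness thus gives
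$$\lim_{t\to\infty}\big[\hat V_t(w_{a,t},\theta_E)-2v^T\hat u_t(w_{a,t},\theta_E)\big]=Z_E^\circ(a,v). \tag{11}$$
Let
$$\Theta_{\mathcal I}=\mathrm{span}\{\theta_E-\theta_{E^0}:E\in\mathcal U_{\mathcal I}\},\qquad\mathcal Q_{\mathcal I}=\mathrm{span}\{Z_E-Z_{E^0}:E\in\mathcal U_{\mathcal I}\}.$$
The bracket in (11) is affine in $\theta$, and its linear part converges on $\Theta_{\mathcal I}$. The limit defines a linear surjection
$$T_{\mathcal I}:\Theta_{\mathcal I}\to\mathcal Q_{\mathcal I}^\circ=\{Z^\circ:Z\in\mathcal Q_{\mathcal I}\}. \tag{12}$$
If $\mathcal I'\subset\mathcal I$, then $\Theta_{\mathcal I}\subset\Theta_{\mathcal I'}$, and
$$T_{\mathcal I'}\theta=(T_{\mathcal I}\theta)|_{\mathcal V_{\mathcal I'}}\qquad\text{for }\theta\in\Theta_{\mathcal I}. \tag{13}$$

**The forms in $\mathcal Q_{\mathcal I}$.** A *frame of type $g$* for $\mathcal I$ is a real square polynomial matrix $\Delta$ such that:

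- $\det\Delta\not\equiv0$, and $\Delta(\mu_i)w^i=0$ for $i\in\mathcal I$;
- $g$ designated rows, called *long*, have order at most $\ell$, and the others, called *short*, have order at most $\ell-1$;
- $\dim\mathcal V_{\mathcal I}=(m+p)(\ell-1)+g$.

For example, $\Delta^0$ is a frame of type $m+r$ for $\{1,\dots,D\}$.

Given a frame, put $f(s)=\Delta(s)H(s)c$. The map $c\mapsto f$ is injective. By counting dimensions, it is an isomorphism from $\mathcal V_{\mathcal I}$ onto the polynomial columns with $\deg f_j<\ell$ in long positions and $\deg f_j<\ell-1$ in short positions. We regard the values of $f_j$ as linear forms in $c$.

**Lemma 5.** *For any frame for $\mathcal I$, all $j,k$ and all real $s_1,s_2$,*
$$f_j(s_1)f_k(s_2)+f_k(s_1)f_j(s_2)\in\mathcal Q_{\mathcal I}. \tag{14}$$
*If row $k$ is short or $r\ge2$, then $f_j(s_1)f_k(s_2)\in\mathcal Q_{\mathcal I}$. Consequently, $\mathcal Q_{\mathcal I}$ contains every quadratic form on $\mathcal V_{\mathcal I}$ if $r\ge2$, or $\ell=1$, or $g=1$.*

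*Proof.* Identify forms with symmetric matrices, and let the symmetric matrix $M$ be orthogonal to $\mathcal Q_{\mathcal I}$ under the trace pairing. Then $\mathrm{tr}(X_EMX_E^TP_E^*)$ is constant on $\mathcal U_{\mathcal I}$. For each $E\in\mathcal U_{\mathcal I}$, the line $E+\tau e_1\rho$ stays in $\mathcal U_{\mathcal I}$ for small $\tau$. Lemma 3 gives $X_EMX_E^T=0$. This identity is polynomial in $E$ and holds on a nonempty open subset of the vector space $\mathcal E_{\mathcal I}$. It therefore holds on all of $\mathcal E_{\mathcal I}$.

Since $M$ was arbitrary, for every $E\in\mathcal E_{\mathcal I}$ the product of any two linear functions of $X_Ec$ belongs to $\mathcal Q_{\mathcal I}$.

Let $\Delta_j$ denote the $j$th row of $\Delta$. Taking $E=e_1\gamma$ with $\gamma=\Delta_j$, $\Delta_k$ and $\Delta_j+\Delta_k$ gives (14). If $r\ge2$, taking $E=e_1\Delta_j+e_2\Delta_k$ gives $f_j(s_1)f_k(s_2)\in\mathcal Q_{\mathcal I}$.

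If row $k$ is short, we may also use $s\Delta_k$ in place of $\Delta_k$ in the derivation of (14). This gives
$$s_2f_j(s_1)f_k(s_2)+s_1f_k(s_1)f_j(s_2)\in\mathcal Q_{\mathcal I}.$$
Subtracting $s_1$ times (14) proves the claim for $s_1\ne s_2$, and continuity covers $s_1=s_2$.

The last statement follows because the values of the $f_j$ span all linear forms. When $\ell=1$, the $f_j$ are constant in $s$, so (14) suffices. ∎

**Lemma 6.** *Let $\ell\ge2$, and let $\mathcal I$ have a frame of type $g\ge2$. Then there is $i\in\mathcal I$ such that $\mathcal I'=\mathcal I\setminus\{i\}$ has a frame of type $g-1$, and*
$$\dim\{Z\in\mathcal Q_{\mathcal I}:Z|_{\mathcal V_{\mathcal I'}}=0\}\ge\dim\mathcal V_{\mathcal I}-(g-1)(\ell-1).$$

*Proof.* For each $i\in\mathcal I$, choose a real row $\delta_i\ne0$ with $\delta_i\Delta(\mu_i)=0$. Then
$$\delta_if(\mu_i)=\Big(\delta_i\frac{d\Delta}{ds}(\mu_i)w^i\Big)a_i .$$
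This linear form is nonzero, because $f(\mu_i)$ ranges over $\mathbb R^{m+p}$ when $\ell\ge2$. Hence $a_i$ is a nonzero multiple of $\delta_if(\mu_i)$.

Suppose every $\delta_i$ vanishes in all long positions, and take a long position $j$. The vectors $c$ corresponding to $f=e_j$ and $f=se_j$ then have the forms $(0,v)$ and $(0,v')$. Thus $\Delta(s)J(sv-v')\equiv0$. This forces $v=0$, contradicting $f=e_j$.

So some $\delta_i$ has a nonzero entry in a long position $j$. Replace $\Delta_j$ by $\delta_i\Delta$. The result is a frame of type $g$ in which $\Delta_j(\mu_i)=0$ and $f_j(\mu_i)$ is a nonzero multiple of $a_i$. Dividing this row by $s-\mu_i$ gives a frame of type $g-1$ for $\mathcal I'$.

In the modified frame of type $g$, every form $f_j(\mu_i)f_k(s_2)$ vanishes on $\mathcal V_{\mathcal I'}$. By Lemma 5, it belongs to $\mathcal Q_{\mathcal I}$ if $k=j$, or row $k$ is short, or $s_2=\mu_i$. The corresponding factors $f_k(s_2)$ span a space of linear forms of codimension $(g-1)(\ell-1)$. Multiplication by $f_j(\mu_i)$ is injective, so the bound follows. ∎

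*Proof of Theorem 2.* Let $\mathcal I_0=\{1,\dots,D\}$. The kernel of $Z\mapsto Z^\circ$ consists of the forms in $v$ alone. If $r\ge2$ or $\ell=1$, Lemma 5 and (12) give
$$q\ge\dim\mathcal Q_{\mathcal I_0}^\circ=\binom{N+1}2-\binom{m+1}2=q^*.$$

Now let $r=1$ and $\ell\ge2$. Lemma 6 gives $\mathcal I_0\supset\dots\supset\mathcal I_m$, where $\mathcal I_k$ has a frame of type $m+1-k$ and $\dim\mathcal V_{\mathcal I_k}=N-k$.

A form in $\mathcal Q_{\mathcal I_k}$ that vanishes on $\mathcal V_{\mathcal I_{k+1}}$ satisfies $Z^\circ=Z$, so it lies in the range of $T_{\mathcal I_k}$. By (13), all its preimages lie in $\ker T_{\mathcal I_{k+1}}$. Hence
$$\dim\ker T_{\mathcal I_{k+1}}\ge\dim\ker T_{\mathcal I_k}+(N-k)-(m-k)(\ell-1).$$
The set $\mathcal I_m$ has a frame of type $1$, so $\mathcal Q_{\mathcal I_m}$ contains every form on $\mathcal V_{\mathcal I_m}$. Therefore
$$\begin{aligned}q&\ge\dim\mathcal Q_{\mathcal I_m}^\circ+\dim\ker T_{\mathcal I_m}\\&\ge\binom{N-m+1}2-\binom{m+1}2+\sum_{k=0}^{m-1}\big[N-k-(m-k)(\ell-1)\big]\\&=\binom{N+1}2-\ell\binom{m+1}2=q^*.\end{aligned}$$
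∎

**Remark 2.** For $p=1$, we have $N=n_\zeta$ and $\kappa=n$. The minimum over the whole class of stabilizable and observable plants treated in [4] is therefore
$$q^*=\frac{n_\zeta(n_\zeta+1)}2-\frac{mn_\zeta}2 .$$
Relative to [3], the method of [4] achieves exactly two thirds of the possible saving.

**Remark 3.** For $n,p\ge2$, genericity cannot be dropped from Theorem 1. A parametrization that is exact for all plants is exact for those with $C_2=\dots=C_p=0$. It therefore needs at least the single-output value of (4), which is larger.

### C. A PI Method with $q^*$ Unknown Variables

Write (7) or (8) as $\hat V=\phi(t)^T\theta$ and $\hat u=\psi(t)\theta$. Let $\mathcal Z$ be the reachable subspace of the cascade of the plant and the filters, whose state is $z$.

Call an input *rich* if it is real analytic on $[0,t_f]$ and no nonzero quadratic form on $\mathcal Z\times\mathbb R^m$ vanishes identically along the solution $(z,u)$ with $z(0)=0$. Rich polynomial inputs exist. Indeed, continuous inputs can steer $(z,u)$ through any finite list of points of $\mathcal Z\times\mathbb R^m$ at distinct positive times. By density and linearity, so can polynomial inputs.

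**Algorithm 1.**

1. Apply a rich input, and choose $t_0<\dots<t_{q^*}$ in $[0,t_f]$. Let $\bar u_0$ be the signal $K_0x$ of a stabilizing gain $K_0$. Set $k=0$.
2. Solve for $\theta_k$ the following $q^*$ equations, $j=1,\dots,q^*$:
$$\Big[\phi(t_j)^T-\phi(t_{j-1})^T+2\int_{t_{j-1}}^{t_j}(u-\bar u_k)^TR\psi\,dt\Big]\theta_k=-\int_{t_{j-1}}^{t_j}\big(y^TQ_yy+\bar u_k^TR\bar u_k\big)dt. \tag{15}$$
3. Set $\bar u_{k+1}=\psi\theta_k$, increase $k$, and return to Step 2.

If $A$ is Hurwitz, one can take $\bar u_0=0$. Otherwise $\bar u_0$ must be supplied by an initial output-based gain, as in [3].

**Theorem 3.** *Fix the filter poles. For generic plants, the following holds. Let $x(0)=0$, let the input be rich, and let $A+BK_0$ be Hurwitz. Then, for almost every choice of the instants $t_j$, each system (15) has a unique solution. Moreover, $\theta_k$ converges to the parameter $\theta^*$ of Theorem 1.*

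*Proof.* Consider controllable plants satisfying Assumptions 2 and 3. Let $\mathcal N$ be the space of those $\theta$ for which $\hat V$ and $\hat u$ vanish on $\mathcal Z$. We first show that $\mathcal N=\{0\}$ generically.

By controllability, $\mathcal Z$ projects onto the $x$-space. The uncontrollable modes of the cascade are therefore filter poles, and the distance from $z(t)$ to $\mathcal Z$ decays exponentially for every input. So adding an element of $\mathcal N$ to an exact parameter preserves exactness.

For each $j$, the plants for which $\mathcal N$ contains a vector with $j$th entry $1$ form a semialgebraic set. On this set, the $j$th unknown variable can be fixed at zero. By Theorem 2, the set has empty interior, so it lies in a proper algebraic subset.

Assume now that $\mathcal N=\{0\}$. By (9), $\epsilon=0$ on $\mathcal Z$. Hence the parameter $\theta(P)$ of Lemma 2 is unique and linear in $P$. If $\bar u_k=K_kx$, differentiating $x^TP_kx$ and using (3) shows that $\theta(P_k)$ solves (15). Also, $\psi\theta(P_k)=K_{k+1}x$.

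For uniqueness, suppose that
$$\dot\phi^T\theta+2(u-K_kx)^TR\psi\theta\equiv0\quad\text{on }[0,t_f].$$
The left side is a quadratic form in $(z,u)$, so it vanishes on $\mathcal Z\times\mathbb R^m$. Setting $u=K_kx$ shows that $\hat V$ is constant along the solutions of an exponentially stable system on $\mathcal Z$. Thus $\hat V=0$ on $\mathcal Z$. It follows that $\hat u=0$ on $\mathcal Z$, and so $\theta=0$.

The $q^*$ analytic functions multiplying $\theta$ are therefore linearly independent. So are their primitives together with the constant $1$. The determinant of (15) is the determinant of the values of these $q^*+1$ functions at $t_0,\dots,t_{q^*}$, so it vanishes only on a null set. Exclude these null sets for all $k$. Induction then gives $\theta_k=\theta(P_k)\to\theta(P^*)$. ∎

## IV. Application

### A. Example 1

Take the second example of [4], which is stabilizable but not controllable:
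$$A=\begin{bmatrix}-11&30\\-4&11\end{bmatrix},\quad B=\begin{bmatrix}10\\4\end{bmatrix},\quad C=[1\ \ 0],\quad Q_y=R=1 .$$
Here $E(s)=[-10(s+1),\ s^2-1]$, and the polynomial representing the state is $(s-11)x_1+30x_2$. With $\alpha_1=-6$ and $\beta_1=-7$, identity (10) reads
$$x^TP^*x=0.04(30x_2-17x_1)^2-0.035(30x_2-18x_1)^2+\pi_0y^2,\qquad\pi_0=\frac{27+\sqrt{101}}{100}.$$
The eight unknown variables of (8) are thus $\pi_0$, $F=-10\pi_0$ and
$$\Pi=\begin{bmatrix}100&70\\70&49\end{bmatrix},\qquad\Pi_1=-\begin{bmatrix}126&100.8\\100.8&80.64\end{bmatrix}.$$
When $\epsilon=0$, they give $\hat u\approx0.095x_1-3x_2$. This is the optimal control that [4] represents with ten unknown variables.

### B. Example 2

Table I compares the counts for several dimensions. The column for [7] already includes the saving from the known input matrix. For $p\ge2$, the last column refers to generic plants.

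**Table I. Number of unknown variables**

| $(n,m,p)$ | [3] | [4] | Observer of [7] | Minimum $q^*$ |
|---|---|---|---|---|
| $(4,1,1)$ | 44 | 36 | 36 | 32 |
| $(5,5,1)$ | 615 | 465 | 465 | 390 |
| $(7,2,3)$ | 700 | 630 | 231 | 82 |
| $(12,2,4)$ | 2772 | 2628 | 666 | 168 |

## V. Conclusions

For positive definite weights, we have shown that (4) is the least number of unknown variables in an exact linear parametrization of the LQR value function and control. This holds for the class of all stabilizable and observable single-output plants, and for generic multi-output plants. Stable first-order filters attain the minimum, and nonlinear or time-varying processing of the record cannot lower it. We have not determined the minimum for the class of all multi-output plants, nor studied Algorithm 1 under noise or a nonzero initial state.

## Appendix A: Proof of Lemma 3

Let
$$\mathcal H=\begin{bmatrix}A_\tau&-B_\tau B_\tau^T\\-C^TC&-A_\tau^T\end{bmatrix},\qquad G(s)=C(sI-A_\tau)^{-1}B_\tau .$$
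A Schur complement gives
$$\det(sI-\mathcal H)=(-1)^n\det(sI-A_\tau)\det(-sI-A_\tau)\det\big(I+G(s)G(-s)^T\big).$$
By (5), $E_\tau=E_{\tau,y}[-G,\ I_p]$. Hence
$$\chi(s^2,\tau)=(-1)^n(\det L)^2\det(sI-\mathcal H). \tag{16}$$
From now on we omit the subscript $\tau$.

*The splitting field.* By (R3) and the implicit function theorem, $P$ and the eigenvalues $\lambda_i$ of $A_c=A-BB^TP$ are analytic near $\tau=0$. The $2n$ germs $\pm\lambda_i$ are distinct, and they are the eigenvalues of $\mathcal H$. Thus $\mathbb L=\mathbb C(\tau)(\lambda_1,\dots,\lambda_n)$ is a Galois extension of $\mathbb C(\tau)$.

An eigenvector of $\mathcal H$ for $\lambda_i$ can be chosen over $\mathbb L$. It has the form $\mathrm{col}(v_i,Pv_i)$ with $A_cv_i=\lambda_iv_i$. So $V=[v_1,\dots,v_n]$ and $P$ have entries in $\mathbb L$.

*Sign changes.* Let $\tau_*$ be a root of $\chi(0,\cdot)$. By (R2), the roots of $\chi(\cdot,\tau)$ are analytic near $\tau_*$. By (16), their product is a constant multiple of $\chi(0,\tau)$, so it has a simple zero at $\tau_*$. Analytic continuation once around $\tau_*$ therefore gives an automorphism of $\mathbb L$ over $\mathbb C(\tau)$ that negates exactly one $\lambda_i$ and fixes the others.

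By (R1) and Gauss's lemma, the Galois group is transitive on the $\lambda_i^2$. Taking conjugates and products, we obtain for every $S\subset\{1,\dots,n\}$ an automorphism $\iota_S$ that negates $\lambda_i$ for $i\in S$ and fixes the others.

*Differences of solutions.* The matrix $\iota_S(P)$ is another symmetric solution of (2). Hence $Y_S=P-\iota_S(P)$ satisfies
$$A_c^TY_S+Y_SA_c+Y_SBB^TY_S=0. \tag{17}$$
If $j\notin S$, then $\iota_S$ maps $\mathrm{col}(v_j,Pv_j)$ to a multiple of itself, so $Y_Sv_j=0$. If $i\in S$, then $\lambda_i$ is not an eigenvalue of $\iota_S(A_c)=A_c+BB^TY_S$, so $Y_Sv_i\ne0$.

Thus $\bar Y=V^TY_SV$ is supported on $S\times S$, and its columns indexed by $S$ are nonzero. For $S=\{i\}$, it is a nonzero multiple of $e_ie_i^T$.

For $S=\{i,j\}$, we claim that $\bar Y_{ij}\ne0$. Otherwise $\bar Y_{ii}$ and $\bar Y_{jj}$ are nonzero, and the $(i,j)$ entry of (17) in the basis $V$ reads
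$$\bar Y_{ii}\,(V^{-1}BB^TV^{-T})_{ij}\,\bar Y_{jj}=0 .$$
This contradicts (R3), since the rows of $V^{-1}$ are left eigenvectors of $A_c$. So the matrices $Y_S$ span all symmetric matrices over $\mathbb L$.

Finally, if $\mathrm{tr}(ZP)$ is constant, it is fixed by every $\iota_S$. Then $\mathrm{tr}(ZY_S)=0$ for all $S$, and hence $Z=0$. ∎

## Appendix B: Proof of Lemma 4

*Step 1: (R3) is open and dense among plants.* Openness is clear. For density, start from a controllable plant for which no two eigenvalues of $A$, equal or not, sum to zero. Such plants are dense.

At such a plant, $(A,B,C)\mapsto(A_c,B,C)$ is a local diffeomorphism. To see this, differentiate
$$A_c^TP^*+P^*A_c+P^*BB^TP^*+C^TC=0 .$$
If $dA_c$, $dB$ and $dC$ vanish, we get $A^TdP^*+dP^*A=0$. Then $dP^*=0$, and so $dA=0$.

The requirements in (R3) hold for a dense set of pairs $(A_c,B)$. Indeed, once $A_c$ has distinct eigenvalues, each $l_i^TBB^Tl_j$ is a nonzero polynomial in $B$. This proves density.

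*Step 2: (R1) and (R2) together hold on a nonempty Zariski open set of pairs $(E,\rho)$.* We work where $\det L\ne0$. Condition (R2) is the nonvanishing of three polynomials: the coefficient of $\tau^2$ in $\chi(0,\cdot)$, the discriminant of $\chi(0,\cdot)$, and its resultant with the discriminant of $\chi$ in $\sigma$.

Under (R2), $\chi$ has bidegree exactly $(n,2)$. For each splitting of this bidegree, the corresponding products form a Zariski closed cone, since they are the image of a product of projective spaces. So the set is Zariski open.

To see that it is nonempty, take $c>1$ and let $E_\tau$ describe the equations
$$(s+c)^{\ell-1}\big(s+\sqrt{c^2-1}\big)y_1=\tau u_1,\qquad(s+c)^{\nu_j}y_j=y_{j-1}\quad(j\ge2).$$
With $\omega=c^2-\sigma$, we find
$$\chi=a(\omega)+\tau^2b(\omega),\qquad a=\omega^{n-1}(\omega-1),\qquad b=\sum_{j=1}^p\omega^{\nu_{j+1}+\dots+\nu_p}.$$
Since $b(0)$ and $b(1)$ are positive, $a$ and $b$ are coprime. The function $-a/b$ has a simple zero at $1$, so it is not a square. This proves (R1).

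The roots of $\chi(0,\cdot)$ satisfy $\tau^2=-a(c^2)/b(c^2)\ne0$. At these roots, $\chi(\cdot,\tau)$ has simple roots unless $a(c^2)/b(c^2)$ is a critical value of $a/b$. Thus (R2) holds for all but finitely many $c$.

Steps 1 and 2 also show that regularity is open.

*Step 3: construction of $\Delta^0$.* Choose a plant in $\mathcal O$ satisfying (R3) and Assumption 2, and let $E^0$ be given by Lemma 1. The system with state $\mathrm{col}(x,u,\dots,u^{(\ell-2)})$ and input $u^{(\ell-1)}$ is controllable and has dimension $D$. For $\ell=1$ it is the plant itself. Choose a state feedback that gives it distinct positive eigenvalues $\mu_1,\dots,\mu_D$.

By Assumption 2, $x$ is a linear function of $y,\dots,y^{(\ell-1)}$ and $u,\dots,u^{(\ell-2)}$. The feedback can therefore be written as $E^c(d/dt)w=0$, where $\deg E^c\le\ell-1$ and the coefficient of $s^{\ell-1}$ in $E_u^c$ is $I_m$.

Put $\Delta^0=\mathrm{col}(E^0,E^c)$. By (6), the closed-loop mode $\mu_i$ gives a vector in the kernel of $\Delta^0(\mu_i)$. This vector is nonzero by observability.

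Multiply the first $m$ columns of $\Delta^0$ by $s$. The row degrees are then $\nu_1,\dots,\nu_p,\ell,\dots,\ell$, with sum $N$. The leading row coefficient matrix is $\begin{bmatrix}*&L\\I_m&0\end{bmatrix}$, which is nonsingular. Hence $\det\Delta^0$ has degree $N-m=D$, and its roots are the $\mu_i$.

Properties 1 and 3 of the lemma, as well as (R3), persist under small real perturbations of $\Delta^0$ that respect the degree bounds. By Step 2, such a perturbation also achieves (R1) and (R2). ∎
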